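\documentclass[11pt,a4paper]{article}
\usepackage[top=0.8in,bottom=0.8in,left=1in,right=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\bv}[1]{\|#1\|_{\mathrm{BV}}}

\title{\bf Robustness against both outliers and link misspecification\\ in ordinal response model\\ with isotropic log-concave covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust methods for the ordinal response model usually take the link function as known. This paper constructs a robust estimator that does not use the link. We assume that the $p$ covariates follow an unknown isotropic log-concave distribution. The link may be any nondecreasing function, and an adversary may replace both the covariates and the responses in a fraction of the $n$ observations that is at most a known $\ep$.

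The estimator is computed in polynomial time. It finds a linear index that determines every conditional cumulative probability up to mean absolute error $O(\tau\log^5(1/\tau))$, where $\tau=\ep+\sqrt{p\log p/n}$. The constant does not depend on the dimension, the link or the number of categories. When the dependence of the response on the covariates is bounded away from zero, the direction of the coefficient vector is estimated at the same rate, which is minimax optimal up to logarithmic factors. The probabilities themselves are estimated with an additional error $O(n^{-1/3}\log n)$. By contrast, for $p\ge2$ the density-power and $\gamma$-divergence methods have worst-case bias of order at least $\sqrt\ep$, even with normal covariates and a correct probit or logit link.
\end{abstract}

\noindent{\bf Keywords}: adversarial contamination; leverage point; link function; log-concave distribution; ordered category; single-index model

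\medskip
\noindent{\bf Mathematics Subject Classification}: Primary 62F35; Secondary 62J12, 62G08

\section{Introduction}

Ratings, disease stages and other ordered categorical responses are commonly analyzed with the cumulative link model of McCullagh (1980). Two things can spoil such an analysis. Some observations may be outliers, in the response or in the covariates, and the link function may be wrong.

The first problem has been addressed by weighting (Croux et al., 2013; Iannario et al., 2017), by heavy-tailed links (Scalera et al., 2021), and by the density-power (DP) and $\gamma$-divergences (Pyne et al., 2022; Momozaki and Nakagawa, 2022). All of these methods require a specified link. Momozaki and Nakagawa (2022) observed that a wrong link produces a large bias, and left open the construction of a method that withstands outliers and link misspecification together. They also reported difficulty in making the weighted methods converge. A satisfactory answer should therefore come with a guarantee on computation.

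Without outliers, link-free estimation is classical. Least squares recovers the direction of the coefficient vector for elliptical covariates (Li and Duan, 1989), but not in general. Rank correlation (Han, 1987) and score methods (Balabdaoui et al., 2019) allow other designs, but lead to nonconvex problems and use smoothness assumptions for their rates. The Isotron (Kalai and Sastry, 2009) runs in polynomial time for Lipschitz links.

With outliers, the closest results come from learning theory. For corrupted responses and squared error, Zarifis et al.\ (2024) allow log-concave covariates but need a Lipschitz link whose derivative is bounded below on a half-line. Gollakota et al.\ (2023) allow more general covariates and Lipschitz links, but lose a square root in the error. Wang et al.\ (2025) treat essentially all monotone links for normal covariates, and identify the passage beyond normality as open. For threshold links, near-optimal error under corruption of the covariates is known for normal covariates (Diakonikolas et al., 2018), and for isotropic log-concave covariates when the threshold is zero (Awasthi et al., 2017). A recent result, reported in arXiv:2612.31815, covers general thresholds and log-concave covariates when only the responses are corrupted. Das et al.\ (2026) allow corrupted covariates in single-index models, again under normality.

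We solve the problem of Momozaki and Nakagawa (2022) for isotropic log-concave covariates. Our estimator runs in polynomial time, and its error is nearly linear in the contamination ratio, with no factor depending on the dimension (Theorem~\ref{thm:main} in Section~\ref{sec:rob}). This holds for every monotone link, including discontinuous links and links that vary only in the tails, and with arbitrary outliers in both covariates and responses. To our knowledge, no earlier polynomial-time method has such a guarantee over all monotone links and all isotropic log-concave distributions, even when only responses are corrupted. We deduce bounds for the coefficients and the conditional probabilities (Theorems~\ref{thm:dir} and~\ref{thm:prob}).

The proof rests on two observations. First, cut the space into slabs at the dyadic tail quantiles of a candidate index. Within one slab, all cross-sections of a log-concave distribution have comparable shape. As a result, a standardized score on the slab is large when the index fits badly there, and a large score is certain to point towards the true coefficient vector. Second, a slab may be very thin in some directions, so that an observation of ordinary size becomes a leverage point within it. There are only logarithmically many such directions, and they can be trimmed separately at little cost.

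Several ingredients are borrowed. The score is a localized form of those of Kalai and Sastry (2009) and Balabdaoui et al.\ (2019). The spectral weights follow Diakonikolas et al.\ (2019a) and Pensia et al.\ (2020). Outlier removal within a slab appears in Awasthi et al.\ (2017), and volume arguments for iterated trimming in Blum et al.\ (1998). Updating a candidate from a certificate of its failure is the approach of Diakonikolas et al.\ (2020) and Chen et al.\ (2020).

Section~\ref{sec:model} states the model and examines the divergence methods. Section~\ref{sec:est} defines the estimator, Section~\ref{sec:rob} gives its guarantees, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Ordinal response model with unknown link and its contamination}\label{sec:model}

Let $(x,y)$ have distribution $P$, where $x\in\R^p$, $p\ge2$, and $y\in\{1,\dots,M\}$. The ordinal response model with link $G$ and cutpoints $\delta_1<\dots<\delta_{M-1}$ is
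\begin{equation}\label{eq:orm}
\Pr(y\le m\mid x)=G(\delta_m-x^\top\beta).
\end{equation}
When $G$ is unknown, the length of $\beta$ is not identified. We absorb it and the cutpoints into unknown functions, and assume the following.

\begin{itemize}
\item[(A1)] For a unit vector $\beta$ and nondecreasing functions $H_m:\R\to[0,1]$,
\[
f_m(x):=\Pr(y>m\mid x)=H_m(x^\top\beta),\qquad m=1,\dots,M-1.
\]
\item[(A2)] The vector $x$ has a log-concave density, $\|\E x\|\le1/2$, and $\|\E xx^\top-I_p\|\le\ep$ in operator norm.
\item[(A3)] An adversary inspects $n$ independent draws from $P$ and replaces at most $\ep n$ of them by arbitrary pairs. We observe the resulting data $(x_i,y_i)$, $i=1,\dots,n$.
\end{itemize}

Only the bound $\ep\ge0$ is known. Assumption (A1) contains \eqref{eq:orm} for every link, and even permits a different link at each cutpoint. Assumption (A2) holds for every isotropic log-concave distribution, that is, one with mean zero and identity covariance. Examples are standardized normal, logistic and exponential covariates, and standardized uniform distributions on convex bodies. No symmetry is required.

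The influence functions of the DP and $\gamma$-divergence methods for $\beta$ involve $x_o$ multiplied by a function of $(y_o,x_o^\top\beta)$, where $(x_o,y_o)$ is the outlier. The redescendence argument of Momozaki and Nakagawa (2022) takes $|x_o^\top\beta|$ to be of the same order as $\|x_o\|$. For $p\ge2$, an outlier can instead be nearly orthogonal to $\beta$. This has the following consequence, which parallels results of Yohai and Zamar (1997) in linear regression.

\begin{prop}\label{prop:div}
Let $x\sim N(0,I_p)$ with $p\ge2$, and let \eqref{eq:orm} hold with the probit or logit link and $\beta\ne0$. Consider the DP or $\gamma$-cross entropy of Momozaki and Nakagawa (2022), with the correct link and a fixed positive tuning parameter. There are $c>0$ and a neighborhood $\mathcal N$ of $\theta=(\beta,\delta)$ with the following property. For every small $\ep>0$ there is a point mass $\Delta_o$ such that every minimizer $(\beta',\delta')$ under $(1-\ep)P+\ep\Delta_o$ either lies outside $\mathcal N$ or satisfies
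\[
\bigl\|\beta'/\|\beta'\|-\beta/\|\beta\|\bigr\|\ge c\sqrt\ep .
\]
\end{prop}
\noindent See Appendix~\ref{app:div} for the proof.

\section{Estimator via localized scores}\label{sec:est}

Fix a failure probability $\eta\in(0,1)$ and put
\[
\tau=\ep+\sqrt{\frac{p\log(4p/\eta)}{n}},\qquad \ell=\log(1/\tau),\qquad T=20\ell .
\]
We assume $\tau\le1/4$. Write $\tx=(1,x^\top)^\top$. For a symmetric matrix $S$, write $S(a)=a^\top Sa$, and let $S|_V$ be the restriction of this quadratic form to a subspace $V$. For a function $h$ on an interval, $\bv h$ is the sum of $\sup|h|$ and the total variation of $h$.

\subsection{Weights for outliers}

\paragraph{Step 1 (global weights).}
Give weight $\omega_i=0$ to observations with $\|x_i\|>\sqrt{2p}\,(\ell+1)$. Choose the other weights in $[0,1]$ to minimize
\[
\lambda_{\max}\Bigl(\frac1n\sum_i\omega_ix_ix_i^\top\Bigr)\quad\text{subject to}\quad\frac1n\sum_i\omega_i\ge1-3\tau .
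\]
Let $Q$ be the measure with mass $\omega_i/n$ at $(x_i,y_i)$.

\paragraph{Step 2 (slabs and local trimming).}
Given a unit vector $b$, let $U=x^\top b$. Cut the line at the points $\inf\{t:Q(U\le t)\ge\pi\}$, where
\[
\pi\in\{2^{-k},\,1-2^{-k}:1\le k\le K\},\qquad K=\lfloor\log_2(1/(\tau\ell^5))\rfloor .
\]
Two consecutive points define an interval $I=(t,t']$ and a slab $R=\{U\in I\}$. For each slab put $\hat\mu=Q(R)$, let $Q_R$ initially be the restriction of $Q$ to $R$, and repeat the following.
\begin{enumerate}
\item Compute $S=\hat\mu^{-1}\int\tx\tx^\top dQ_R$. Let $v_1,\dots,v_r$ be orthonormal eigenvectors for its eigenvalues $\lambda_j\le1/\ell$, and let $V$ be their span.
\item Delete from $Q_R$ all observations with $|v_j^\top\tx|>T\sqrt{\lambda_j}$ for some $j\le r$.
\item Compute the new matrix $S^+=\hat\mu^{-1}\int\tx\tx^\top dQ_R$. Stop if $S^+|_V\succeq\frac34S|_V$.
\end{enumerate}
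The deletions apply only to this slab and this $b$.

\subsection{Score and update}

\paragraph{Step 3 (scores).}
For each slab and each $m$, choose a function $h$ on $I$ that minimizes
\begin{equation}\label{eq:lp}
\tau\ell^2\bv h+\sup_t\Bigl|\int\ind\{U\le t\}\bigl(\ind\{y>m\}-h(U)\bigr)\,dQ_R\Bigr| .
\end{equation}
This is a linear program in the values of $h$ at the observations, and $h$ is extended as a step function. Let $x^\perp$ be the residual of the least squares regression of $x$ on $(1,U)$ under $Q_R$, regarded as an affine function of $x$. Define
\[
g=\int\bigl(\ind\{y>m\}-h(U)\bigr)x^\perp dQ_R,\qquad
W=\frac1{\hat\mu}\int x^\perp(x^\perp)^\top dQ_R,\qquad
N=\max_{w:\,W(w)\le1}g^\top w .
\]
Thus $N$ is the Mahalanobis length of the score $g$. Since $b^\top x^\perp=0$, we have $g^\top b=0$.

\paragraph{Step 4 (update).}
Start with any unit vector $b_1$. At iteration $k$, carry out Steps 2 and 3 for $b=b_k/\|b_k\|$. If some slab and some $m$ give $N>C_0\tau\ell^4$, where $C_0$ is a sufficiently large universal constant, use the corresponding score to set
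\[
b_{k+1}=b_k+g/\|g\| .
\]
Otherwise stop with the direction $b$. We also stop, with an arbitrary direction, if a step cannot be carried out or after $\lceil9\tau^{-10}\rceil$ iterations.

\paragraph{Step 5 (sign and probabilities).}
Let $\hat t$ be the sample median of $x_i^\top b$. Among the sample covariances between $\ind\{x_i^\top b>\hat t\}$ and $\ind\{y_i>m\}$, $m=1,\dots,M-1$, take one of largest absolute value. Set $\hat\beta=b$ if it is nonnegative and $\hat\beta=-b$ otherwise. Finally, divide the line into $J=\lceil n^{1/3}\rceil$ right-closed bins at the sample quantiles of $x_i^\top\hat\beta$ of orders $j/J$, $1\le j<J$. Let $\hat f_m(x)$ be the proportion of responses exceeding $m$ in the bin containing $x^\top\hat\beta$, or zero if that bin is empty.

\begin{rem}[Computation]
We count arithmetic operations and, as is customary, treat eigendecompositions as exact. The convex programs in Steps 1 and 3 need only be solved to additive accuracy $\tau$. Every round of Step 2 but the last deletes an observation, at most $n+1$ values of $m$ give distinct scores, and $\tau^{-10}\le n^5$. The running time is therefore polynomial in $n$ and $p$. No preliminary estimate of $\beta$ is needed.
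\end{rem}

\section{Robustness of the proposed estimator}\label{sec:rob}

Under (A1) the response may depend on $x$ very weakly, or only in the tails, so no uniform bound on $\|\hat\beta-\beta\|$ is possible. We first use a loss that is meaningful for every link:
\[
D(b)=\max_m\E\bigl|\Pr(y>m\mid x)-\Pr(y>m\mid x^\top b)\bigr| .
\]
Here and below, expectations are over a new observation from $P$. The loss measures what is lost when $x$ is replaced by $x^\top b$.

\begin{thm}\label{thm:main}
Assume (A1)--(A3) and $\tau\le1/4$. There is a universal constant $C$ such that, with probability at least $1-\eta$,
\[
D(\hat\beta)\le C\,\tau\log^5(1/\tau).
\]
\end{thm}
\noindent The proof occupies Appendices~\ref{app:pre}--\ref{app:main}.

\subsection{Case: coefficient parameters}

\begin{thm}\label{thm:dir}
In addition to the assumptions of Theorem~\ref{thm:main}, suppose that $\E|f_m(x)-\E f_m(x)|\ge s>0$ for some $m$. Then, with probability at least $1-\eta$,
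\[
\|\hat\beta-\beta\|\le C_s\,\tau\log^5(1/\tau),
\]
where $C_s$ depends only on $s$.
\end{thm}
\noindent See Appendix~\ref{app:dir} for the proof.

As $n\to\infty$, the bound becomes $O(\ep\log^5(1/\ep))$. For small $\ep$ this is below the bias in Proposition~\ref{prop:div}, although the divergence methods were given the true link there.

\begin{rem}[Optimality]
Take standard normal covariates, $M=2$ and the logit link. The distributions for unit vectors $\beta$ and $\beta'$ have total variation distance at most $\|\beta-\beta'\|/4$ and Kullback--Leibler divergence at most $\|\beta-\beta'\|^2/8$. The standard testing bounds for contaminated models (Chen et al., 2018) show that no estimator has worst-case error of smaller order than $\min\{1,\ep+\sqrt{p/n}\}$. Thus, for fixed $s$, not knowing the link or the covariate density and requiring polynomial time together cost only logarithmic factors.
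\end{rem}

\subsection{Case: conditional probabilities}

\begin{thm}\label{thm:prob}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-2\eta$,
\[
\max_m\E|\hat f_m(x)-f_m(x)|\le C\bigl\{\tau\log^5(1/\tau)+n^{-1/3}\log n\bigr\},
\]
where $C$ is universal.
\end{thm}
\noindent See Appendix~\ref{app:prob} for the proof.

No lower bound on the signal is needed here. Up to its logarithm, the second term is the usual rate for one monotone function of one variable.

\begin{rem}[Standardization of the covariates]
If only the responses are contaminated, half of the sample estimates the mean and covariance with relative error $O_P(\sqrt{p/n})$ (Adamczak et al., 2011). The other half can then be standardized, and this error added to $\ep$. In that case any log-concave density is allowed, with Theorem~\ref{thm:dir} read in the standardized coordinates. When covariates are contaminated, we do use the knowledge of their second moments. An unknown covariance creates computational barriers even in robust normal linear regression (Diakonikolas et al., 2019b).
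\end{rem}

\section{Conclusion and remarks}\label{sec:conc}

For isotropic log-concave covariates and a known bound on the contamination ratio, robustness against outliers, freedom from the link function and polynomial-time computation can be had together. Under a fixed lower bound on the signal, the error in the direction of the coefficient vector is optimal up to logarithmic factors.

The result is theoretical: the constants and the exponents in the logarithm and the running time have not been optimized. The cutpoints are absorbed in the functions $H_m$ and are not estimated separately, and the fitted probabilities are not constrained to be monotone in the index. Categorical covariates are excluded by (A2). Finally, our bounds concern contamination and absolute error. They do not settle the question of Wang et al.\ (2025) on constant-factor approximation in squared error.

\appendix
\section{Appendix}
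\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition~\ref{prop:div}}\label{app:div}

Let $a$ be the tuning parameter and $f(y|x;\theta')$ the model probability. Let $A$ and $B$ be the expectations of $f(y|x;\theta')^a$ and $\sum_mf(m|x;\theta')^{1+a}$ under the data distribution. The two cross entropies are
\[
\Psi=-\frac Aa+\frac B{1+a}\qquad\text{and}\qquad\Psi=-\frac{\log A}a+\frac{\log B}{1+a}.
\]
In both cases $\partial\Psi/\partial A\le-1/a$, because $A\le1$. Under $P$, the functions $A$ and $B$ are positive and twice continuously differentiable in $\theta'$, and the cross entropy $\Psi_0$ is minimized at $\theta$.

Let $v\perp\beta$ be a unit vector and $r=c\sqrt\ep$. Place the outlier at $y_o=1$, $x_o=L(v+3r\beta/\|\beta\|)$. Suppose that $\theta'$ lies in a small compact neighborhood $\mathcal N$ of $\theta$ and has direction within $r$ of that of $\beta$. Then $x_o^\top\beta'\ge Lr\|\beta'\|$. As $L\to\infty$, the integrands of $(A,B)$ at the outlier therefore tend to $(0,1)$, uniformly in such $\theta'$. At $\theta''=(\beta-4r\|\beta\|v,\delta)$ the index of the outlier is $-Lr\|\beta\|$, and they tend to $(1,1)$.

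With the values $(0,1)$, the contaminated cross entropy is $\Psi_0+\ep k+O(\ep^2)$ uniformly on $\mathcal N$, for a continuous function $k$. Choose $\mathcal N$ so that $k$ varies by at most $1/(2a)$. Changing $(0,1)$ to $(1,1)$ lowers $\Psi$ by at least $\ep/a$. In the limit $L\to\infty$, uniformly in $\theta'$,
\[
\Psi(\theta'')-\Psi(\theta')\le O(r^2)-\ep/(2a)+O(\ep^2).
\]
This is negative for small $c$ and $\ep$, so no such $\theta'$ is a minimizer when $L$ is large. \qed

\subsection{Preliminaries and the global weights}\label{app:pre}

From now on $C$ and $c$ denote positive universal constants. Until the proof of Theorem~\ref{thm:main}, they do not depend on $C_0$. We may assume that $\tau$ is smaller than a universal constant, since otherwise the theorems are trivial. In particular, $\ell$ is large.

Affine maps and conditioning on convex sets preserve log-concavity. We also use these known facts.
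\begin{itemize}
\item[(F1)] If $X$ is log-concave and $\E\|X\|^2\le1$, then $\Pr(\|X\|>t)\le e^{1-t}$ (Lov\'asz and Vempala, 2007).
\item[(F2)] A log-concave density on $\R$ with variance one is at most $1$, and is at least $c$ between its first and third quartiles (Bobkov and Ledoux, 2019, Appendix B).
\item[(F3)] An isotropic log-concave density on $\R^2$ satisfies $\varphi(z)\le Ce^{-c\|z\|}$ (Kim and Samworth, 2016).
\item[(F4)] A log-concave density on $\R^r$ with covariance $\Sigma$ is at most $C^r(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec (2025), in its equivalent form for densities.
\item[(F5)] Any density on $\R^r$ that is bounded by $B$ and has covariance $\Sigma$ satisfies $\det\Sigma\ge(2\pi e)^{-r}B^{-2}$, because the normal distribution maximizes entropy.
\end{itemize}

Let $\mathcal A$ consist of the sets $\{x\in B,\ y>m\}$, where $0\le m<M$ and $B$ is an intersection of at most four open or closed half-spaces. Its VC dimension is $O(p)$, whatever $M$ is. A function of bounded variation is a difference of monotone functions, and hence a constant plus a signed mixture of indicators of half-lines. Thus, if a signed measure $\nu$ satisfies $|\nu(A)|\le\Delta$ on $\mathcal A$, then
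\begin{equation}\label{eq:transfer}
\Bigl|\int_R\ind\{y>m\}\,h_1(Z_1)h_2(Z_2)\,d\nu\Bigr|\le C\Delta\bv{h_1}\bv{h_2}
\end{equation}
for all affine functions $Z_1,Z_2$ of $x$, where $R$ is a slab or the whole space.

\begin{lem}\label{lem:global}
With probability at least $1-\eta$, Step 1 is feasible and the following hold.
\begin{itemize}
\item[(i)] Both $Q$ and the observed empirical measure are within $C\tau$ of $P$ on $\mathcal A$.
\item[(ii)] For every measure $Q'\le Q$ of total mass $q$ and every $a\in\R^{p+1}$,
\[
\int(a^\top\tx)^2dQ'\le C\ell^2(q+\tau)\|a\|^2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $B=\sqrt{2p}\,(\ell+1)$, so that $\Pr(\|x\|>B)\le\tau$ by (F1). Each of the following statements about the sample before contamination fails with probability at most $\eta/4$.
\begin{itemize}
\item Its empirical measure is within $C\tau$ of $P$ on $\mathcal A$, by the VC inequality.
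\item At most $2\tau n$ points have norm above $B$, by Hoeffding's inequality.
\item The average of $xx^\top\ind\{\|x\|\le B\}$ has largest eigenvalue at most $1+C\tau\ell$. Indeed, the matrix Chernoff inequality (Tropp, 2012) bounds the probability of exceeding $(1+\ep)(1+t)$ by $p\exp\{-nt^2/(3B^2)\}$ for $0<t\le1$.
\end{itemize}
Giving weight one to the unreplaced points of norm at most $B$ is then feasible in Step 1. Hence $\int(w^\top x)^2dQ\le1+C\tau\ell$ for every unit $w$. Contamination and weighting change the mass of a set by at most $\ep+3\tau$, which proves (i).

By (i), \eqref{eq:transfer}, (F1) and (A2), we have $\int\min\{(w^\top x)^2,T^2\}\,dQ\ge1-C\tau\ell^2$. Subtracting gives
\[
\int\bigl((w^\top x)^2-T^2\bigr)_+dQ\le C\tau\ell^2 .
\]
Therefore $\int(w^\top x)^2dQ'\le T^2q+C\tau\ell^2$, and (ii) follows on adding the constant coordinate.
\end{proof}

We work on this event. The arguments below are deterministic and hold for all unit $b$ at once, so the iterations may reuse the data.

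By Lemma~\ref{lem:global}(i), the cut point of level $\pi$ in Step 2 is a $P$-quantile of level $\pi+O(\tau)$. There are at most $C\ell$ slabs, and they cover all but $5\tau\ell^5$ of the probability. Each slab, with $\mu=P(R)$, satisfies
\begin{equation}\label{eq:slab}
\mu\ge\tau\ell^5/2,\qquad|\hat\mu-\mu|\le C\tau,\qquad
\min\{\Pr(U<\inf I),\Pr(U>\sup I)\}\ge\mu/2 .
\end{equation}
Write $S_R=\E[\tx\tx^\top\mid R]$.

\subsection{Analysis of the local trimming}

The next lemma says that a slab cannot be thin in many directions.

\begin{lem}\label{lem:thin}
We have $\lambda_{\min}(S_R)\ge c\mu^4$, and $\det(S_R|_V)\ge c^r\mu^6$ for every $r$-dimensional subspace $V$ of $\R^{p+1}$.
\end{lem}

\begin{proof}
By (A2), the covariance of $x$ is at least $I_p/2$. Let $a=(a_0,w)$ be a unit vector. If $\|w\|\ge\mu/8$, the density of $a^\top\tx$ given $R$ is at most $C/\mu^2$ by (F2), and (F5) gives $S_R(a)\ge c\mu^4$. Otherwise $\E[(w^\top x)^2\mid R]\le2\|w\|^2/\mu\le1/32$ and $|a_0|\ge0.99$, so $S_R(a)\ge1/4$.

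Let $V'=V\cap\{a_0=0\}$, which has dimension $r'\in\{r-1,r\}$. By (F4), the projection of $x$ on $V'$ has density at most $C^{r'}$, and its density given $R$ is at most $C^{r'}/\mu$. Second moments dominate covariances, so (F5) yields $\det(S_R|_{V'})\ge c^{r'}\mu^2$. If $r'=r-1$, passing from $V'$ to $V$ multiplies the determinant by a Schur complement, which is at least $\lambda_{\min}(S_R)$.
\end{proof}

\begin{lem}\label{lem:trim}
Let $Q_R$ be the final measure in Step 2 and $S=\hat\mu^{-1}\int\tx\tx^\top dQ_R$. Then:
\begin{itemize}
\item[(i)] the total mass deleted is at most $C\tau\ell^2$;
\item[(ii)] $S_R/256\preceq S\preceq2S_R$;
\item[(iii)] if $Z=a^\top\tx$ and $S(a)=1$, then
\[
\int_{|Z|>T}|Z|\,dQ_R\le C\tau\ell^{3/2},\qquad\int_{R\cap\{|Z|>T\}}|Z|\,dP\le\tau .
\]
\end{itemize}
\end{lem}

\begin{proof}
Consider a stage at which the deleted mass is at most $\tau\ell^3$, and let $S$ be the current matrix. A real log-concave variable $Z$ with $\E Z^2=1$ satisfies $\Pr(|Z|\ge1/8)\ge1/2$. This follows from (F2) if its variance is at least $1/4$, and from Chebyshev's inequality otherwise. So if $S_R(a)=1$, then
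\[
Q_R(|a^\top\tx|\ge1/8)\ge\mu/2-C\tau-\tau\ell^3\ge\hat\mu/4 .
\]
Hence $S\succeq S_R/256$. For $Z=a^\top\tx$ with $S(a)=1$, (F1) and Lemma~\ref{lem:global}(i) now give
\begin{equation}\label{eq:tail}
\Pr(|Z|>t\mid R)\le e^{1-t/16},\qquad Q(R\cap\{|Z|>T\})\le C\tau .
\end{equation}

Since $\ell$ is large, Lemma~\ref{lem:thin} gives $\det(\ell S|_V)\ge2^{\dim V}\mu^6$ for every subspace $V$. For the subspace chosen in Step 2 this determinant is at most one, so $r\le C\ell$. By \eqref{eq:tail}, the round deletes mass at most $C\tau\ell$.

Define $\Phi(S)=\min_V\det(\ell S|_V)$, where the zero subspace has determinant one. Then $\mu^6\le\Phi(S)\le1$. By eigenvalue interlacing, the minimum is attained at the subspace chosen in Step 2. Since $S^+\preceq S$, a round that does not stop gives $\Phi(S^+)\le\frac34\Phi(S)$. At most $C\ell$ rounds can therefore begin with deleted mass at most $\tau\ell^3$. Together they delete at most $C\tau\ell^2<\tau\ell^3$, so by induction these are all the rounds. This proves (i), the lower bound in (ii), and \eqref{eq:tail} for the final matrix. Integrating \eqref{eq:tail} gives the second bound in (iii).

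Now let $S^\circ$ and $V$ be the matrix and subspace at the start of the last round, and let $S$ be the final matrix. Decompose $a=a_V+a_\perp$ orthogonally. As $V$ is spanned by eigenvectors of $S^\circ$,
\[
S^\circ(a_V)\le S^\circ(a),\qquad\|a_\perp\|^2\le\ell S^\circ(a).
\]
Apply the stopping rule to $a_V$, and Lemma~\ref{lem:global}(ii) to $a_\perp$ and the mass deleted in the last round. This gives
\[
(S^\circ-S)(a)\le2(S^\circ-S)(a_V)+2(S^\circ-S)(a_\perp)
\le\Bigl(\frac12+\frac{C\tau\ell^4}{\hat\mu}\Bigr)S^\circ(a)\le\frac34S^\circ(a).
\]
Thus $S^\circ\preceq4S$. Suppose $S(a)=1$ and $Z=a^\top\tx$. Every surviving observation has $|a_V^\top\tx|\le2T\sqrt r$, by the Cauchy--Schwarz inequality. Using this for $a_V$ and Lemma~\ref{lem:global}(ii) for $a_\perp$, on the set of mass at most $C\tau$ in \eqref{eq:tail}, we obtain
\[
\int_{|Z|>T}Z^2dQ_R\le C\tau\ell^3 .
\]
The Cauchy--Schwarz inequality gives the first bound in (iii). Finally, (i) and \eqref{eq:transfer} applied to $\min(Z^2,T^2)$ give
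\[
\hat\mu=\int Z^2dQ_R\le\mu S_R(a)+C\tau\ell^4 .
\]
By \eqref{eq:slab}, $S_R(a)\ge1/2$, which completes (ii).
\end{proof}

\subsection{Analysis of the score}

Fix $m$, and write $f=f_m(x)$, $F(u)=\E[f\mid U=u]$ and $D_R=\E[\,|f-F(U)|\,\ind_R]$. The next lemma is the reason for using dyadic slabs.

\begin{lem}\label{lem:slice}
Let $R=\{U\in I\}$ have probability $\mu>0$, with probability at least $\mu/2$ on each side of it.
\begin{itemize}
\item[(i)] On $I$ we have $\bv F\le C$.
\item[(ii)] Let $Z$ be an affine function of $x$ such that $\E[Z^2\mid R]\le256$ and $\E[(Z-a_0-a_1U)^2\mid R]\ge1/2$ for all $a_0,a_1$. Then the density of $Z$ given $U=u$ is at most $C$ for $u\in I$, and $\zeta(u)=\E[Z\mid U=u]$ satisfies $\bv\zeta\le C$ on $I$.
\end{itemize}
\end{lem}

\begin{proof}
Enlarge $I$ by probability $\mu/2$ on each side, and condition on the enlarged slab. The resulting distribution is log-concave, $I$ is the interquartile interval of $U$, and the distributions given $U=u\in I$ are unchanged.

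Take any affine $Z$ that is not a function of $U$. Under the conditioned distribution, let $U'$ be $U$ standardized, and let $Z'$ be the standardized residual of $Z$ on $(1,U)$. Thus $Z=a_0+a_1U'+\rho Z'$ with $\rho>0$. By (F3), the density of $(U',Z')$ satisfies $\varphi(u,z)\le Ce^{-c|z|}$. By (F2), its first marginal $\varphi_1$ lies in $[c,1]$ on the standardized interval. Hence the density of $Z'$ given $U'=u$ is at most $Ce^{-c|z|}$ there. Log-concave functions are unimodal, so on this interval
\begin{equation}\label{eq:bv}
\bv{\varphi(\cdot,z)}\le Ce^{-c|z|},\qquad\bv{1/\varphi_1}\le C .
\end{equation}

For (i), if $b=\pm\beta$ then $F$ is monotone. Otherwise take $Z=x^\top\beta$. In the standardized coordinate, $F$ equals
\[
\frac1{\varphi_1(u)}\int H_m(a_0+a_1u+\rho z)\,\varphi(u,z)\,dz .
\]
For each $z$, the factor $H_m$ is monotone in $u$ and lies in $[0,1]$. So \eqref{eq:bv} proves (i).

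For (ii), (F5) shows that $Z'$ has conditional variance at least $c$ for $U\in I$. Also $\E[Z'^2\mid R]\le2$. The hypotheses thus give $c\rho^2\le256$ and $1/2\le2\rho^2$. In particular, the conditional density of $Z$ is bounded. Next, $\E[(a_0+a_1U')^2\mid R]\le C$. Given $R$, the variable $U'$ has density at most $2$, and $|U'|\le2$ by Chebyshev's inequality. Hence $|a_0|+|a_1|\le C$. Finally, $\zeta$ equals $a_0+a_1u+\rho\,\varphi_1(u)^{-1}\int z\varphi(u,z)\,dz$, and \eqref{eq:bv} applies.
\end{proof}

\begin{lem}\label{lem:score}
For every slab and every $m$, the quantities in Step 3 satisfy
\[
cD_R-C\tau\ell^3\le N\le TD_R+C\tau\ell^3 .
\]
If $b\ne\pm\beta$, then moreover $g^\top\beta\ge W(\beta)^{1/2}(cD_R-C\tau\ell^3)$.
\end{lem}

\begin{proof}
Write $Y=\ind\{y>m\}$. By Lemmas~\ref{lem:global}(i) and~\ref{lem:trim}(i), inequality \eqref{eq:transfer} holds with $\Delta=C\tau\ell^2$ for the difference between $Q_R$ and the restriction of $P$ to $R$.

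We have $\E[(Y-F(U))\ind\{U\le t\}\ind_R]=0$ and $\bv F\le C$. So the objective \eqref{eq:lp} at $F$ is at most $C\tau\ell^2$. Its minimizer therefore satisfies $\bv h\le C$, and another use of \eqref{eq:transfer} gives
\begin{equation}\label{eq:center}
\sup_t\bigl|\E[(F-h)(U)\,\ind\{U\le t\}\,\ind_R]\bigr|\le C\tau\ell^2 .
\end{equation}

Since $S$ is positive definite, the kernel of $W$ is the span of $b$. For $w$ outside this span, put $Z_w=w^\top x^\perp/W(w)^{1/2}$. This affine function has $S$-norm one and is $S$-orthogonal to $1$ and $U$. By Lemma~\ref{lem:trim}(ii), it satisfies the hypotheses of Lemma~\ref{lem:slice}(ii).

Clip $Z_w$ to $[-T,T]$. Apply \eqref{eq:transfer} to the clipped part and Lemma~\ref{lem:trim}(iii) to the remainder. This gives
\[
\Bigl|\frac{g^\top w}{W(w)^{1/2}}-\E[(Y-h(U))Z_w\ind_R]\Bigr|\le C\tau\ell^3 .
\]
The expectation equals $\E[(f-F(U))Z_w\ind_R]+\E[(F-h)(U)\,\zeta(U)\ind_R]$. The last term is at most $C\tau\ell^2$ in absolute value, by \eqref{eq:center} and $\bv\zeta\le C$. Hence
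\begin{equation}\label{eq:score}
\Bigl|\frac{g^\top w}{W(w)^{1/2}}-\E[(f-F(U))Z_w\ind_R]\Bigr|\le C\tau\ell^3 .
\end{equation}
The expectation in \eqref{eq:score} is at most $TD_R+\tau$ by Lemma~\ref{lem:trim}(iii). This proves the upper bound on $N$.

For the lower bound, we claim that if $Z$ is integrable with density at most $B$, and $\psi:\R\to[0,1]$ is nondecreasing, then
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\psi(Z),Z)\ge\E|\psi(Z)-\E\psi(Z)|/(4B).
\end{equation}
Take first $\psi=\ind\{\cdot>t\}$, and let $\pi=\Pr(Z>t)\in(0,1)$. The density bound gives $\E[Z-t\mid Z>t]\ge\pi/(2B)$ and $\E[t-Z\mid Z\le t]\ge(1-\pi)/(2B)$. So the covariance is at least $\pi(1-\pi)/(2B)$, which is \eqref{eq:cov}. A general $\psi$ is a mixture of such indicators and constants, and the claim follows by the triangle inequality.

If $b=\pm\beta$, then $D_R=0$ and the lower bound on $N$ is trivial. Otherwise $x^\top\beta$ is an affine function of $U$ plus $W(\beta)^{1/2}Z_\beta$. Given $U$, the variable $f$ is thus a nondecreasing function of $Z_\beta$. Lemma~\ref{lem:slice}(ii) and \eqref{eq:cov} give $\E[(f-F(U))Z_\beta\ind_R]\ge cD_R$. Taking $w=\beta$ in \eqref{eq:score} proves both remaining claims.
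\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that every update makes progress. Suppose $N>C_0\tau\ell^4$. Lemma~\ref{lem:score} gives $D_R\ge C_0\tau\ell^3/40$, and in particular $b\ne\pm\beta$. For $C_0$ large enough, the same lemma then gives
\begin{equation}\label{eq:progress}
g^\top\beta\ge\tau\,W(\beta)^{1/2}.
\end{equation}
Let $\vartheta$ be the angle between $b$ and $\beta$. The distance from $(0,\beta)$ to the span of $(1,0)$ and $(0,b)$ is $\sin\vartheta$. So Lemmas~\ref{lem:thin} and~\ref{lem:trim}(ii) yield $W(\beta)\ge c\tau^4\sin^2\vartheta$.

For a unit vector $b'$ with $\rho=\|b'-\beta\|>0$, Chebyshev's inequality and (F2) give, for every $t$,
\begin{equation}\label{eq:between}
\Pr(t\text{ lies between }x^\top b'\text{ and }x^\top\beta)\le\inf_{r>0}(2\rho^2/r^2+Cr)\le C\rho^{2/3}.
\end{equation}
Choose $b'=\pm b$ with $\rho\le\sqrt2\sin\vartheta$. Writing $H_m$ as a mixture of indicators, we obtain
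\[
\tau\le D_R\le2\,\E|H_m(x^\top\beta)-H_m(x^\top b')|\le C(\sin\vartheta)^{2/3}.
\]
Thus $\sin\vartheta\ge c\tau^{3/2}$, and \eqref{eq:progress} gives $g^\top\beta\ge c\tau^{9/2}$.

Taking residuals does not increase the norm in $L^2(Q_R)$. Hence $|g^\top w|\le C\{\int(w^\top x)^2dQ\}^{1/2}\le C\|w\|$ for all $w$, that is, $\|g\|\le C$. For small $\tau$ we conclude that $g^\top\beta/\|g\|\ge\tau^5$. Since each update is a unit vector orthogonal to the current iterate,
\[
-1+(k-1)\tau^5\le\beta^\top b_k\le\|b_k\|=\sqrt k .
\]
This is impossible for $k\ge9\tau^{-10}$. The algorithm therefore stops at a direction $b$ for which $N\le C_0\tau\ell^4$ for every slab and every $m$.

At this direction, Lemma~\ref{lem:score} gives $D_R\le C\tau\ell^4$ for every slab and every $m$. There are at most $C\ell$ slabs, and they omit probability at most $5\tau\ell^5$. Hence $D(b)\le C\tau\ell^5$. The choice of sign does not change $D$. \qed

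\subsection{Proof of Theorem~\ref{thm:dir}}\label{app:dir}

Below, $c_s$ and $C_s$ depend only on $s$. We first show that
\begin{equation}\label{eq:angle}
D(b)\ge c_s\sin\vartheta
\end{equation}
for every unit $b\ne\pm\beta$. Standardizing $x$ changes the sine by a bounded factor, so for this purpose we may take $x$ isotropic.

Let $f=f_m(x)$ satisfy the hypothesis. For a variable $\xi\in[0,1]$, the mean absolute deviation about a median equals $\int_0^1\min\{\Pr(\xi>r),\Pr(\xi\le r)\}\,dr$. It lies between $\frac12\E|\xi-\E\xi|$ and $\E|\xi-\E\xi|$. Applied to $f$, this shows that the levels $r$ with $s/4\le\Pr(f>r)\le1-s/4$ have measure at least $s/2$. Applied conditionally on $U$, it gives
\begin{equation}\label{eq:levels}
D(b)\ge\int_0^1\E\min\{\Pr(f>r\mid U),\Pr(f\le r\mid U)\}\,dr .
\end{equation}

Fix such a level. Up to a null set, $\{f>r\}=\{x^\top\beta>t\}$ for some $t$. Let $\varphi$ be the marginal density in the plane spanned by $b$ and $\beta$. By (F3), for some $\kappa=\kappa(s)>0$, the convex set $\{\varphi\ge\kappa\}$ has probability at least $1-s/8$ and diameter at most $C_s$. Its parts on the two sides of the line $\{x^\top\beta=t\}$ each have area at least $cs$. Being convex and of bounded diameter, each contains a disc of radius $d=d(s)>0$. By convexity, $\varphi\ge\kappa$ on a disc of radius $d$ centered on the line.

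Consider a line orthogonal to $b$ that passes within $(d/2)\sin\vartheta$ of the center. It crosses $\{x^\top\beta=t\}$ within $d/2$ of the center, so it has a segment of length $d/2$ in the disc on each side. The integrand in \eqref{eq:levels} is therefore at least $\kappa(d^2/2)\sin\vartheta$. This proves \eqref{eq:angle}.

By Theorem~\ref{thm:main}, the direction $b$ from Step 4 satisfies $\rho:=\|\varsigma b-\beta\|\le C_s\tau\ell^5$ for some sign $\varsigma$. It remains to show that Step 5 selects $\varsigma$. Let $t_0$ be the median of $x^\top\beta$. The numbers
\[
\chi_m=\operatorname{Cov}\bigl(f_m(x),\ind\{x^\top\beta>t_0\}\bigr)=\tfrac12\E|f_m(x)-H_m(t_0)|
\]
are nonnegative, and one is at least $s/4$. By Lemma~\ref{lem:global}(i) and \eqref{eq:between}, the sample covariances in Step 5 are within $C(\tau+\rho^{2/3})$ of $\varsigma\chi_m$. The selected sign is thus $\varsigma$ when $\tau$ is small in terms of $s$. For larger $\tau$ the bound is trivial after increasing $C_s$. \qed

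\subsection{Proof of Theorem~\ref{thm:prob}}\label{app:prob}

Consider the sets $\{x^\top b\in E,\ y>m\}$, where $b$ and $m\ge0$ are arbitrary and $E$ is a union of at most $J$ intervals. Linear functions order $n$ points in at most $(Cn^2)^p$ ways, counting ties. These sets therefore have at most $(Cn^2)^p(n+1)^{2J+1}$ traces. By the VC inequality, with probability at least $1-\eta$, the observed empirical measure $\tilde P$ differs from $P$ on all of them by at most
\[
\Delta=\ep+C\sqrt{\frac{(p+J)\log n+\log(4/\eta)}n}\le C(\tau\ell+n^{-1/3}\log n).
\]
For the last inequality, put $\tau_0=\tau-\ep$ and note that $\log n\le4\log(4p/\eta)\log(1/\tau_0)$.

Take $b=\hat\beta$ and fix $m$. Let $B_j$ be the bins, $\bar F_j=\Pr(y>m\mid U\in B_j)$, and $\hat F_j$ the fitted proportion. Then
\[
\sum_jP(B_j)|\hat F_j-\bar F_j|\le\sum_j|(P-\tilde P)(B_j)|+\sum_j|(P-\tilde P)(B_j,\,y>m)|\le4\Delta,
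\]
where in each sum we group the bins by the sign of the difference.

The interior of each bin has empirical mass at most $1/J$, so $\sum_j(P(B_j)-1/J)_+\le\Delta$. Apply Lemma~\ref{lem:slice}(i) to the dyadic $P$-quantile intervals, down to a tail probability between $1/(2n)$ and $1/n$. It shows that $F$ agrees, outside a set of probability at most $2/n$, with a $[0,1]$-valued function of total variation at most $C\log n$. Bounding the error of this function in each bin by its oscillation there gives
\[
\sum_j\E\bigl[|F(U)-\bar F_j|\,\ind\{U\in B_j\}\bigr]\le\frac{C\log n}J+\Delta+\frac4n .
\]
Finally, $\E|f_m(x)-F(U)|\le D(\hat\beta)$. Adding the three bounds and using Theorem~\ref{thm:main} completes the proof. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adamczak, R., Litvak, A.~E., Pajor, A., and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{Comptes Rendus Math\'ematique}, 349, 195--200.
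\item arXiv:2612.31815 (2026). Near-optimal robust learning of halfspaces over the hypercube.
\item Awasthi, P., Balcan, M.-F., and Long, P.~M. (2017). The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM}, 63(6).
\item Balabdaoui, F., Groeneboom, P., and Hendrickx, K. (2019). Score estimation in the monotone single-index model. \emph{Scandinavian Journal of Statistics}, 46, 517--544.
\item Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22, 35--52.
\item Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Memoirs of the AMS}, 261.
\item Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46, 1932--1960.
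\item Chen, S., Koehler, F., Moitra, A., and Yau, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.
\item Croux, C., Haesbroeck, G., and Ruwet, C. (2013). Robust estimation for ordinal regression. \emph{Journal of Statistical Planning and Inference}, 143, 1486--1499.
\item Das, S., Chatterjee, S., and Batra, J. (2026). Convex basins in single-index model loss landscapes: Applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.
\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. (2019a). Robust estimators in high dimensions without the computational intractability. \emph{SIAM Journal on Computing}, 48, 742--864.
\item Diakonikolas, I., Kane, D., and Stewart, A. (2018). Learning geometric concepts with nasty noise. \emph{Proceedings of STOC}.
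\item Diakonikolas, I., Kong, W., and Stewart, A. (2019b). Efficient algorithms and lower bounds for robust linear regression. \emph{Proceedings of SODA}.
\item Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Learning halfspaces with Tsybakov noise. arXiv:2006.06467.
\item Gollakota, A., Gopalan, P., Klivans, A.~R., and Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.
\item Han, A.~K. (1987). Non-parametric analysis of a generalized regression model. \emph{Journal of Econometrics}, 35, 303--316.
\item Iannario, M., Monti, A.~C., Piccolo, D., and Ronchetti, E. (2017). Robust inference for ordinal response models. \emph{Electronic Journal of Statistics}, 11, 3407--3445.
\item Kalai, A.~T. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. \emph{Proceedings of COLT}.
\item Kim, A.~K.~H. and Samworth, R.~J. (2016). Global rates of convergence in log-concave density estimation. \emph{Annals of Statistics}, 44, 2756--2779.
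\item Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}, 35.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Annals of Statistics}, 17, 1009--1052.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30, 307--358.
\item McCullagh, P. (1980). Regression models for ordinal data. \emph{Journal of the Royal Statistical Society, Series B}, 42, 109--127.
\item Momozaki, T. and Nakagawa, T. (2022). Robustness against outliers in ordinal response model via divergence approach. arXiv:2209.11965.
\item Pensia, A., Jog, V., and Loh, P.-L. (2020). Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976.
\item Pyne, A., Roy, S., Ghosh, A., and Basu, A. (2022). Robust and efficient estimation in ordinal response models using the density power divergence. arXiv:2208.14011.
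\item Scalera, V., Iannario, M., and Monti, A.~C. (2021). Robust link functions. \emph{Statistics}, 55, 963--977.
\item Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 389--434.
\item Wang, P., Zarifis, N., Diakonikolas, I., and Diakonikolas, J. (2025). Robustly learning monotone single-index models. arXiv:2508.04670.
\item Yohai, V.~J. and Zamar, R.~H. (1997). Optimal locally robust M-estimates of regression. \emph{Journal of Statistical Planning and Inference}, 64, 309--323.
\item Zarifis, N., Wang, P., Diakonikolas, I., and Diakonikolas, J. (2024). Robustly learning single-index models via alignment sharpness. arXiv:2402.17756.
\end{list}}

\end{document}
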